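\documentclass{amsart}

\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Obs}{\mathrm{Obs}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\Max}{\operatorname{Max}}
\newcommand{\fwd}{\operatorname{fwd}}
\newcommand{\bwd}{\operatorname{bwd}}
\newcommand{\alarm}{\mathsf{alarm}}

\begin{document}

\title[Decentralized Critical Observers of Replicated Networks]{Replicated Networks of Finite State Machines That Are Critically Observable at Every Size Have Decentralized Critical Observers}
\author{Claude}
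\date{Autonomous unpublished manuscript}

\begin{abstract}
A critical observer tells from the observed events whether some component of a network of Finite State Machines (FSMs) is in a critical state. If components synchronize on unobservable events, a network can have a centralized critical observer and no decentralized one. We prove that this gap disappears for networks of $N$ interchangeable copies of an FSM that interact by rendez-vous, when observability is required for every $N$. If a centralized observer exists for each $N$, then a single decentralized observer works for all $N$. Each local observer reports an alarm or an integer vector, and the coordinator checks that there is no alarm and that the vectors add up to zero. The observer is constructed, and the property is decided, in time polynomial in the size of the FSM. Two quotients of this observer play the same role for finite-state local observers independent of $N$ and for OR coordinators. These results also hold for detection with a delay, counted in steps of the affected copy. If only event names are observed, initial states are noncritical and observers exist for all $N$, then the smallest observer has $\Theta(N^d)$ states, for an integer $d$ computable in polynomial time. If observable labels taken by all copies at once are allowed, critical observability at every size still implies that local traces determine the verdict, but it becomes undecidable.
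\end{abstract}

\maketitle

\section{Introduction}

Many safety-critical systems consist of a large and varying number of similar components: aircraft in an airspace, vehicles in a fleet, proteins in a cell. A basic monitoring task is to determine on-line whether any component is in a critical state. A system for which this is possible is called critically observable \cite{DeSantis06}. A practical monitor should be designed without composing the components, and should run without collecting all their events in one ordered log.

Pola, Pezzuti, De Santis and Di Benedetto \cite{Pola} obtained a decentralized monitor for networks of Finite State Machines (FSMs) in which every label is observable. It consists of one local observer per FSM and an OR gate. They also showed that bisimilar FSMs can be discarded from the analysis. Both results depend on their setting. The observer of a network no longer factors into local observers when a shared label is unobservable \cite{Masopust}. Moreover, bisimilar FSMs in \cite{Pola} have the same alphabet, so they move in lockstep rather than as separate agents. For general networks the known results are negative. Critical observability is PSPACE-complete \cite{Masopust}, and the existence of decentralized observers for a partially observed plant is undecidable \cite{Tripakis,Yin}.

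In this paper we show that the picture changes when the number of components is arbitrary. We consider $N$ copies of an FSM, which may comprise several types of component. The copies move asynchronously and meet in observable or unobservable rendez-vous. Any copies may meet, and no copy is distinguished. For such networks we prove the following.
\begin{enumerate}
\item \emph{Decentralization loses nothing.} Suppose that, for every $N$, criticality can be determined by an observer that sees the global order of all observable events and the identities of their participants. Then it can be determined by local observers that never communicate. The coordinator is the OR gate of \cite{Pola} together with one adder (Theorem \ref{th:main}).
\item \emph{Simpler architectures have canonical solutions too.} Finite-state local observers independent of $N$ suffice, with any coordinator whatever, exactly when an explicit quotient of our observer is correct. A further quotient does the same for the OR architecture (Theorem \ref{th:main}).
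\item \emph{Design takes polynomial time.} The three existence problems are decided, and the observers are constructed, in time polynomial in the size of one copy (Theorem \ref{th:ptime}).
\item \emph{The minimum size of an observer can be computed.} Suppose that only event names are observed, initial states are noncritical and observers exist for all $N$. Then the smallest one has $\Theta(N^d)$ states, and the integer $d$ is computable in polynomial time (Theorem \ref{th:size}).
\end{enumerate}
Results (1)--(3) also hold for detection with a delay counted in steps of the affected copy. They therefore cover, for these networks, diagnosability and co-diagnosability; the latter is proposed as future work in \cite{Pola}.

The reason behind (1) is that additional copies, each behaving normally, can lend partners to a hidden interaction and be repaid later. This erases whatever the order of events could reveal about hidden interactions. What cannot be erased is a mismatch in their numbers, and this is what the adder detects. Related work, and the techniques we take from it, are discussed in the last section.

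Section \ref{sec:model} defines the networks and their observers. Section \ref{sec:design} constructs the decentralized observers, and Section \ref{sec:verif} gives the algorithms. Section \ref{sec:size} treats observers of minimum size. Section \ref{sec:lock} adds lockstep labels. Section \ref{sec:bio} contains an example and Section \ref{sec:disc} the discussion.

\section{Replicated networks of Finite State Machines and critical observability}
\label{sec:model}

\subsection{Notation and preliminary definitions}

We write $[a;b]$ for the set of integers from $a$ to $b$. Vector spaces are over $\Q$. The support of a vector is the set of its nonzero coordinates, and $|f|$ is the sum of the entries of a nonnegative vector $f$. The vector $\#w$ counts the occurrences of each letter in the word $w$. The empty word is $\varepsilon$.

\subsection{Replicated networks}

\begin{definition}
A \emph{template} is an FSM $M=(X,X^0,\Sigma,\delta,C)$ together with a partition $E$ of $\Sigma$ into \emph{events} and a set $E_o\subseteq E$ of \emph{observable} events. Here $X$ is a set of $n$ states, $X^0\subseteq X$ is the nonempty set of initial states, $\Sigma$ is a finite set of labels, $\delta\subseteq X\times\Sigma\times X$ is the set of transitions, and $C\subseteq X$ is the set of critical states. The set of labels of observable events is $\Sigma_o$.
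\end{definition}

The labels of an event are the parts played by its participants. An event with one label is a private move, and an event with two labels is a handshake.

\begin{definition}
The network $M^N$ consists of $N$ copies of $M$, each starting in some state of $X^0$. A \emph{step} is given by an event $e$ and an injective map $\iota:e\to[1;N]$. For each $\sigma\in e$, copy $\iota(\sigma)$ takes a transition labeled $\sigma$, and the other copies do not move. A \emph{run} is a finite sequence of steps, with the states visited, in some $M^N$, $N\geq0$. It is \emph{critical} if some copy ends in $C$, and \emph{noncritical} otherwise.
\end{definition}

A noncritical run may visit critical states before its end.

\begin{remark}
\label{rem:comp}
Let $M_1,\dots,M_k$ be a network in the sense of \cite{Pola}, with alphabets $\Sigma_i$. Take their disjoint union, rename the label $\sigma$ of $M_i$ as $(\sigma,i)$, and use the events $\{(\sigma,i):\sigma\in\Sigma_i\}$. With one copy started in each $M_i$, this template gives $M_1\|\cdots\|M_k$, with the critical states of \cite{Pola}. With more copies, a shared label synchronizes any one copy of each type concerned.
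\end{remark}

The set $A$ of \emph{arcs} consists of an \emph{entry} for each $x\in X^0$, the transitions, and an \emph{exit} for each $x\in X$. An exit is critical if its state is. A \emph{path} consists of an entry, a sequence of consecutive transitions starting at its state, and the exit at the last state. In a run $\rho$ every copy follows a path. The \emph{count} $[\rho]\in\mathbb N^A$ records how often each arc is used, and its support is called the support of $\rho$.

The vector $\beta(\pi)\in\mathbb N^\Sigma$ counts the labels on a path, or on any sequence of transitions, $\pi$. A vector in $\Q^\Sigma$ is \emph{balanced} if it is constant on each event. The balanced vectors form a subspace $B$. If $\pi_1,\dots,\pi_N$ are the paths of a run, then $\sum_i\beta(\pi_i)\in B$.

Runs on disjoint sets of copies can be interleaved arbitrarily. We call any such interleaving a \emph{sum} of the runs. A \emph{replica} of a run is the same run on fresh copies. An \emph{extension} of $\rho$ is a sum of one or more replicas of $\rho$ and a noncritical run.

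\subsection{Critical observability and observers}

The \emph{observation} of a run is the sequence of pairs $(e,\iota)$ of its steps with $e\in E_o$. The \emph{local trace} of a path, or of the copy that follows it, is its sequence of labels in $\Sigma_o$. The observation determines all local traces. It also records the order of events across copies and who met whom.

\begin{definition}
The network $M^N$ is \emph{critically observable} if no critical run of $M^N$ has the same observation as a noncritical one. The template is \emph{uniformly critically observable} if this holds for every $N$.
\end{definition}

If $X^0\cap C=\varnothing$, a violation persists when idle copies are added. Critical observability then holds either for all $N$ or for only finitely many.

For $K\geq0$, a path is \emph{$K$-critical} if it has at least $K$ transitions and its last $K+1$ states lie in $C$. A run is $K$-critical if one of its paths is. Thus $0$-critical means critical, and extensions of $K$-critical runs are $K$-critical.

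\begin{definition}
An \emph{observer} assigns to each run a verdict in $\{0,1\}$ that depends only on $N$ and the observation. It is a \emph{critical observer with delay $K$} if the verdict is $0$ on all noncritical runs and $1$ on all $K$-critical runs. The delay is omitted when it is $0$.

An observer is \emph{decentralized} if its verdict is $g(h(u_1),\dots,h(u_N))$, where $u_i$ is the local trace of copy $i$. The \emph{local observer} $h$ is a map on $\Sigma_o^*$, the same for all copies and all $N$. The \emph{coordinator} $g$ is any function on finite tuples. A decentralized observer is \emph{finite-state} if $h$ is computed by a deterministic FSM with outputs. It is \emph{disjunctive} if $h$ has values in $\{0,1\}$ and $g$ is OR.
\end{definition}

A critical observer exists exactly when the template is uniformly critically observable. If no transition leaves $C$, entering $C$ models a fault. A critical observer with some delay is then a diagnoser \cite{Sampath}, and a disjunctive one corresponds to co-diagnosability \cite{QiuKumar}, with the delay counted in steps of the faulty copy.

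For a fixed $N$, local traces may be insufficient.

\begin{example}
\label{ex:order}
Two FSMs with initial state $0$ share the unobservable labels $u,v$ and have private observable labels $a$ and $b$:
\[
\begin{array}{lll}
M_1: & 0\xrightarrow{u}1\xrightarrow{a}2\xrightarrow{u}3, & 0\xrightarrow{v}4\xrightarrow{v}5\xrightarrow{a}6,\\[2pt]
M_2: & 0\xrightarrow{u}1\xrightarrow{u}2\xrightarrow{b}3, & 0\xrightarrow{v}4\xrightarrow{b}5\xrightarrow{v}6.
\end{array}
\]
Only state $6$ of $M_1$ is critical. The maximal traces of $M_1\|M_2$ are $uaub$ and $vbva$, so the network is critical exactly when $ba$ has been observed. The local traces do not distinguish $ba$ from $ab$. With two copies of each FSM, critical observability is lost: one pair can perform $vb$, after which the other performs $ua$.
\end{example}

\section{Design of decentralized critical observers}
\label{sec:design}

We show that the loss seen in Example \ref{ex:order} occurs whenever the order of events is needed.

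\begin{definition}
An arc is \emph{useful} if it occurs in some noncritical run, and a path is useful if all its arcs are. An \emph{explanation} of $u\in\Sigma_o^*$ is a useful path with local trace $u$. Define subspaces $W_0\subseteq W_1\subseteq W_2$ by
\begin{align*}
W_0&=B+\Span\{\beta(\pi)-\beta(\pi'):\pi,\pi'\text{ explain the same word}\},\\
W_1&=W_0+\Span\{\beta(\gamma):\gamma\text{ is a cycle of useful transitions}\},\\
W_2&=\Q^\Sigma.
\end{align*}
For $j\in\{0,1,2\}$, the decentralized observer $\Obs_j$ has the local observer
\[
h_j(u)=\begin{cases}
\beta(\pi)+W_j\in\Q^\Sigma/W_j,&\text{if $u$ has an explanation $\pi$},\\
\alarm,&\text{if $u$ has no explanation}.
\end{cases}
\]
Its verdict is $0$ if no local observer reports $\alarm$ and $\sum_i h_j(u_i)=0$. In that case we say that $\Obs_j$ \emph{clears} the run. Otherwise the verdict is $1$.
\end{definition}

By the definition of $W_0$, the value $h_j(u)$ does not depend on the explanation chosen. We represent it by the integer vector $L_j\beta(\pi)$, where $L_j$ is an integer matrix with kernel $W_j$.

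\begin{proposition}
\label{prop:impl}
Each $\Obs_j$ clears every noncritical run. The map $h_j$ can be computed on-line with $n$ registers holding integer vectors, using one vector addition per register and observed label. The observer $\Obs_1$ is finite-state, and $\Obs_2$ is finite-state and disjunctive.
\end{proposition}

\begin{proof}
The paths of a noncritical run explain their own local traces, and the sum of their label counts lies in $B\subseteq W_j$. This proves the first claim.

A \emph{useful prefix} is a useful entry followed by consecutive useful transitions. Its last arc lies on a useful path, so it can be completed to a useful path. Two useful prefixes with the same local trace and last state have a common completion. Hence their label counts agree modulo $W_0$.

After reading $u$, store the set $z$ of last states of useful prefixes with local trace $u$. For $x\in z$, store the common value $r(x)$ of $L_j\beta$ on those ending in $x$. For each triple $(x,\sigma,y)$, fix in advance a shortest sequence $\eta_{x\sigma y}$ of useful transitions from $x$ to $y$ with local trace $\sigma$, if one exists. On reading $\sigma$, the new set consists of the states $y$ for which $\eta_{x\sigma y}$ exists for some $x\in z$. The new register of $y$ is $r(x)+L_j\beta(\eta_{x\sigma y})$. The output is $r(x)$ for any $x\in z$ with a useful exit, or $\alarm$ if there is none.

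For $j\geq1$, deleting cycles from a prefix does not change its register value. The registers then take finitely many values. For $j=2$ they are all zero, and only the alarms remain.
\end{proof}

For a fixed template, a local observer thus uses $O(\log t)$ bits after $t$ local events, whatever $N$ is. Two lemmas are needed to show that these observers cannot be improved.

\begin{lemma}
\label{lem:splice}
Let $\pi$ be a path all of whose arcs occur in a run $\kappa$. Then some run has a copy that follows $\pi$, and has a positive multiple of $[\kappa]$ as its count. In particular, every useful path is followed by a copy in some noncritical run.
\end{lemma}

\begin{proof}
Let $t_0,\dots,t_{k+1}$ be the arcs of $\pi$, from entry to exit. Take replicas $\kappa_0,\dots,\kappa_{k+1}$ of $\kappa$, and mark in $\kappa_i$ a use of $t_i$ by a copy $c_i$. For $i\in[1;k]$, execute $\kappa_i$ up to just before its marked step. Execute $\kappa_{k+1}$ completely, and do not start $\kappa_0$.

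Two copies in the same state can exchange their remaining tasks. For $i=1,\dots,k$ in turn, $c_0$ and $c_i$ are both at the source of $t_i$. Exchange their tasks and execute the marked step of $\kappa_i$, so that $c_0$ takes $t_i$. Finally, exchange the tasks of $c_0$ and $c_{k+1}$, which leaves nothing for $c_0$ to do, and complete all replicas. Copy $c_0$ has followed $\pi$, and the count is $(k+2)[\kappa]$.

For the last claim, let $\kappa$ be a sum of noncritical runs that uses every useful arc.
\end{proof}

\begin{lemma}
\label{lem:borrow}
Let $\rho$ be a run of $M^N$, and let $\pi_1,\dots,\pi_N$ be useful paths with $\sum_i\beta(\pi_i)\in W_0$.
\begin{enumerate}
\item[(i)] There are an extension $\rho^+$ of $\rho$ and a noncritical run $\rho'$ on the same copies with the following property. In $\rho'$, each replica of copy $i$ follows $\pi_i$, and every other copy has the same local trace as in $\rho^+$.
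\item[(ii)] If each $\pi_i$ explains the local trace of copy $i$ in $\rho$, then $\rho^+$ and $\rho'$ can be chosen to have the same observation.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Reduction to the balanced case.} The differences in the definition of $W_0$ are closed under negation. Clearing denominators gives an integer $m\geq1$ and finitely many pairs $\tau_l,\tau_l'$ of explanations of a common word such that
\[
m\sum_i\beta(\pi_i)+\sum_l\bigl(\beta(\tau_l')-\beta(\tau_l)\bigr)\in B.
\]
By Lemma \ref{lem:splice}, for each $l$ there is a noncritical run in which a copy follows $\tau_l$. Form a sum of these runs and $m$ replicas of $\rho$. Assign $\pi_i$ to the replicas of copy $i$, assign $\tau_l'$ to the chosen copy following $\tau_l$, and assign to every other copy its own path. The assigned paths are useful and have a balanced total label count. The hypothesis of (ii), if it held, still holds.

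It therefore suffices to treat the case $\sum_i\beta(\pi_i)\in B$. We do so with an extension that contains a single replica of $\rho$.

\emph{A schedule.} We arrange the transitions of $\pi_1,\dots,\pi_N$ in a list of \emph{moves} that respects the order along each path. For (i), each transition is a \emph{solo} move, and any such order will do.

For (ii), each observable step $(e,\iota)$ of $\rho$ gives a \emph{joint} move. If the step is the $k$-th observable step of a participant $i$, the move contains the $k$-th observable transition of $\pi_i$. Since local traces agree, the move is again a step $(e,\iota)$. List the joint moves in the order of $\rho$. Each unobservable transition is a solo move. Insert it, in path order, after the joint move containing the preceding observable transition of its path, or at the beginning if there is none.

Joint moves have balanced label counts. So in both cases the total label count of the solo moves is balanced.

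\emph{Borrowing partners.} Let $s$ be a solo move, with label $\sigma_s$. Its transition is useful, so there is a noncritical run $\kappa_s$, on fresh copies, with a marked step in which some copy $c_s$ takes a transition $t_s$ labeled $\sigma_s$. Let $\alpha_s$ and $\omega_s$ be the parts of $\kappa_s$ before and after that step. The run $\rho'$ has four stages.
\begin{enumerate}
\item Execute all the $\alpha_s$.
\item Execute the list of moves. A joint move is a step by itself. A solo move $s$ is completed to a step by the participants of the marked step of $\kappa_s$ other than $c_s$, which take their marked transitions. Copy $c_s$ stays behind.
\item The transitions $t_s$ are pending at distinct copies $c_s$, and their total label count is balanced. Group them into steps and execute these steps.
\item Every copy of $\kappa_s$ is now in the state it has in $\kappa_s$ just after the marked step. Execute all the $\omega_s$.
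\end{enumerate}
Copy $i\leq N$ follows $\pi_i$, and each copy of $\kappa_s$ follows its path in $\kappa_s$. Hence $\rho'$ is noncritical.

Let $\rho^+$ execute all the $\alpha_s$, then $\rho$, then all the marked steps, and then all the $\omega_s$, in the orders used in stages 1 and 4. This is an extension of $\rho$, which proves (i). In case (ii), the marked steps, the steps built on solo moves and the steps of stage 3 are all unobservable. The joint moves reproduce the observation of $\rho$. So $\rho^+$ and $\rho'$ have the same observation.
\end{proof}

The next result needs no observability assumption. It says that $\Obs_0$ reports exactly the evidence that survives replication and the addition of normal activity.

\begin{theorem}
\label{th:conceal}
The observer $\Obs_0$ clears a run $\rho$ if and only if some extension of $\rho$ has the same observation as a noncritical run on the same copies.
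\end{theorem}

\begin{proof}
If $\rho$ is cleared, apply Lemma \ref{lem:borrow}(ii) to explanations of its local traces.

Conversely, such an extension has the local traces of a noncritical run, so it is cleared. Hence no copy of $\rho$ raises an alarm. The noncritical summand contributes $0$ to the sum of the local outputs. So a positive multiple of the sum for $\rho$ vanishes, and $\rho$ is cleared.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{th:main}
For every template and every $K\geq0$ the following hold.
\begin{enumerate}
\item[(a)] If there is any critical observer with delay $K$, then $\Obs_0$ is one.
\item[(b)] If there is a finite-state decentralized critical observer with delay $K$, then $\Obs_1$ is one.
\item[(c)] If there is a disjunctive critical observer with delay $K$, then $\Obs_2$ is one.
\end{enumerate}
In particular, a template is uniformly critically observable if and only if it has a decentralized critical observer.
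\end{theorem}

\begin{proof}
By Proposition \ref{prop:impl}, in each case we only need to show that no $K$-critical run is cleared.

Proof of (a). By Theorem \ref{th:conceal}, a cleared $K$-critical run has a $K$-critical extension that no observer distinguishes from some noncritical run.

Proof of (b). Let $(h,g)$ be the given observer. Choose $p\geq1$ such that, for every word $v$, the words $v^p$ and $v^{2p}$ act identically on the states of a complete deterministic FSM computing $h$. The factorial of its number of states will do.

Suppose that $\Obs_1$ clears a $K$-critical run $\rho$, and let $\pi_i$ explain its local traces. There are $m\geq1$, cycles $\gamma_l$ of useful transitions (possibly repeated) and signs $\epsilon_l=\pm1$ with
\begin{equation}
\label{eq:cycles}
m\sum_i\beta(\pi_i)+\sum_l\epsilon_l\,\beta(\gamma_l)\in W_0 .
\end{equation}
For each $l$, take a useful path through the first state of $\gamma_l$ and insert there either $p$ or $2p$ turns of $\gamma_l$. Name the two resulting paths $\tau_l,\tau_l'$ so that $\beta(\tau_l')-\beta(\tau_l)=p\epsilon_l\beta(\gamma_l)$. Their local traces have the same image under $h$.

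Let $\rho_1$ be a sum of $pm$ replicas of $\rho$ and, for each $l$, a noncritical run with a copy following $\tau_l$ (Lemma \ref{lem:splice}). Assign $\pi_i$ to the replicas of copy $i$, assign $\tau_l'$ to the chosen copy following $\tau_l$, and assign to every other copy its own path. By \eqref{eq:cycles}, the total label count of the assigned paths lies in $W_0$. For every copy, $h$ takes the same value on the true local trace and on that of the assigned path.

Lemma \ref{lem:borrow}(i) now gives an extension of $\rho_1$ and a noncritical run with the same values of $h$, copy by copy. The former is $K$-critical and $g$ gives both the same verdict, a contradiction.

Proof of (c). Let $h$ be the given local observer. By Lemma \ref{lem:splice}, a word $u$ with an explanation is a local trace in some noncritical run, so $h(u)=0$. The given observer therefore has verdict $0$ on every run cleared by $\Obs_2$. Such a run is not $K$-critical.
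\end{proof}

Table \ref{tab} summarizes the three observers. Section \ref{sec:bio} shows that they differ in power.

\begin{table}[h]
\centering
{\small
\begin{tabular}{llll}
\hline
 & Local output & Coordinator & As powerful as\\ \hline
$\Obs_0$ & alarm or integer vector & OR and adder & all centralized observers\\
$\Obs_1$ & alarm or bounded vector & OR and adder & all finite-state decentralized ones\\
$\Obs_2$ & alarm or none & OR & all disjunctive ones\\ \hline
\end{tabular}}
\medskip
\caption{Observers required to work for every $N$.}
\label{tab}
\end{table}

\section{Verification via linear programming}
\label{sec:verif}

We now compute the observers and check them without building any $M^N$. The count $f$ of a run satisfies the \emph{flow equations}, which are of two kinds:
\begin{itemize}
\item at each state $x$, the \emph{defect} of $f$ (entry plus incoming transitions, minus exit and outgoing transitions) is zero;
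\item the label count of $f$ is balanced.
\end{itemize}
For $S\subseteq A$, let $\Phi(S)$ be the cone of nonnegative rational solutions with support contained in $S$. Let $X(S)$ be the set of states incident to arcs of $S$.

Let $\fwd(S)$ be the least set $Y$ that contains the states of the entries in $S$ and is closed under the following rule. If every label of an event $e$ is carried by a transition of $S$ with source in $Y$, then $Y$ contains the target of every transition of $S$ with source in $Y$ and label in $e$. Define $\bwd(S)$ in the same way, using exits and reversed transitions. Call $S$ \emph{realizable} if it is the support of a vector in $\Phi(S)$ and $X(S)\subseteq\fwd(S)\cap\bwd(S)$.

The next two lemmas adapt the reachability theory of continuous Petri nets \cite{FracaHaddad} and the scaling and insertion arguments of \cite{BER}. We include proofs because our events have arbitrarily many participants.

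\begin{lemma}
\label{lem:flow}
\begin{enumerate}
\item[(i)] The support of a run is realizable.
\item[(ii)] If $S$ is realizable and $f\in\Phi(S)$ has support $S$, then a positive multiple of $f$ is the count of a run.
\item[(iii)] Let $\rho$ be a run with support $S$, and let $g_1,\dots,g_r\in\Phi(S)$ be integer vectors. There is $k\geq1$ such that $k[\rho]+\sum_i a_ig_i$ is the count of a run for all $a_i\in\mathbb N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by forward and backward induction along the run. Parts (ii) and (iii) are trivial for empty $S$, so assume $S\neq\varnothing$.

Let $g\in\mathbb N^S$ have a balanced label count. A \emph{round} of $g$ adds copies according to its entries, executes its transitions grouped into steps, and retires copies according to its exits. An added copy has been waiting in its initial state, and a retired copy never moves again. A round is possible whenever each state of $X(S)$ holds at least $|g|$ active copies, because each transition and exit can then use a different copy. It changes the numbers of active copies by the defect of $g$.

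Proof of (ii). For each $y\in\fwd(S)$, some sequence of steps using only entries and transitions of $S$ brings a copy to $y$. This follows by induction on the closure rule: sum such sequences for the sources involved, and execute $e$. Summing over $y\in X(S)$ gives a sequence $\alpha$ that ends with $\mu(y)\geq1$ copies in each $y\in X(S)$. Symmetrically, there is a sequence $\omega$ that starts with $\mu'(y)\geq1$ copies in each $y\in X(S)$ and uses only transitions and exits of $S$.

Scale $f$ to a large integer vector. Subtract the entries and transitions of $\alpha$ and the transitions and exits of $\omega$. The result $g$ is nonnegative, has a balanced label count, and has defect $\mu'-\mu$. Put $k=|g|+1$. Execute $k$ replicas of $\alpha$, then $k$ rounds of $g$, then $k$ replicas of $\omega$. After $i$ rounds, state $y$ holds $(k-i)\mu(y)+i\mu'(y)\geq k$ active copies, so every round is possible. The run has count $kf$.

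Proof of (iii). Take enough replicas of $\rho$, and pause them so that each state of $X(S)$ holds at least $\max_i|g_i|$ copies. Rounds of the $g_i$ leave these numbers unchanged. Execute $a_i$ rounds of each $g_i$. Then hand the remaining tasks to active copies in the appropriate states and complete the replicas.
\end{proof}

\begin{lemma}
\label{lem:max}
Let $S\subseteq A$, and let $H\subseteq\Q^A$ be a subspace given by linear equations. The runs with count in $\Phi(S)\cap H$ have a greatest support $\Max(S,H)$, and it is computable in polynomial time.
\end{lemma}

\begin{proof}
Repeat the following two operations until $S$ is stable. Replace $S$ by the union of the supports of the vectors in $\Phi(S)\cap H$, which takes one linear program per arc. Then delete the arcs incident to a state outside $\fwd(S)\cap\bwd(S)$.

The operators $\fwd$ and $\bwd$ are monotone. So by Lemma \ref{lem:flow}(i), no arc of a run in question is ever deleted. The final set is realizable and is the support of a vector in $\Phi(S)\cap H$. By Lemma \ref{lem:flow}(ii), it is the support of a run in question.
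\end{proof}

We write $\Max(S)$ when $H=\Q^A$.

\begin{theorem}
\label{th:ptime}
Let $j\in\{0,1,2\}$. In time polynomial in the size of the template, one can construct $\Obs_j$ in the register form of Proposition \ref{prop:impl}, decide whether it is a critical observer with some delay, and if so compute the least delay. That delay is at most $n^2$.

Consequently, uniform critical observability and the existence of finite-state decentralized or of disjunctive critical observers are decidable in polynomial time, and so are their versions with delay.
\end{theorem}

\begin{proof}
\emph{Construction.} The set of useful arcs is $U=\Max(A\setminus\{\text{critical exits}\})$.

To compute $W_0$, form a graph on $X\times X$. An edge moves both components along useful transitions with the same observable label, or moves one component along an unobservable useful transition. Its weight is the label count of the first component minus that of the second. Sources are pairs of states with useful entries, and sinks are pairs with useful exits. The weights of source-to-sink walks are exactly the differences in the definition of $W_0$.

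Discard the vertices on no such walk. For each remaining vertex $v$, fix a shortest walk $\alpha_v$ from a source and a shortest walk $\omega_v$ to a sink. Consider a source-to-sink walk with vertices $v_0,\dots,v_k$ and edges $t_1,\dots,t_k$. By telescoping, its weight is the total weight of the walks $\alpha_{v_{i-1}}t_i\omega_{v_i}$, $i\in[1;k]$, minus that of the walks $\alpha_{v_i}\omega_{v_i}$, $i\in[1;k-1]$. So polynomially many short walks span all the differences.

For $W_1$, consider the useful transitions that lie on cycles of useful transitions. They carry a strictly positive circulation. Hence every circulation on them is a difference of nonnegative ones, and these decompose into cycles. The cycles thus span the space of circulations, which is given by linear equations. Gaussian elimination now yields $L_j$.

\emph{Checking.} Define a template $M'$ on $X\times X$. Its first component follows the true path of a copy, and its second component follows an explanation. A pair $(x,y)$ is initial if $x\in X^0$ and $y$ has a useful entry. The transitions are:
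\begin{itemize}
\item $(x,y)\xrightarrow{\sigma}(x',y')$, if $\sigma\in\Sigma_o$, $(x,\sigma,x')\in\delta$ and $(y,\sigma,y')\in U$;
\item $(x,y)\xrightarrow{\sigma}(x',y)$, if $\sigma\notin\Sigma_o$ and $(x,\sigma,x')\in\delta$;
\item $(x,y)\xrightarrow{\hat\sigma}(x,y')$, if $\sigma\notin\Sigma_o$ and $(y,\sigma,y')\in U$.
\end{itemize}
The events are those of $M$ and a singleton for each new label $\hat\sigma$. Transitions of the first two kinds are called \emph{genuine}.

Let $A'$ be the set of arcs of $M'$, omitting the exits $(x,y)$ for which $y$ has no useful exit. Let $H$ be the subspace of vectors whose label count in the second component lies in $W_j$. A run of $M'$ with count in $\Phi(A')\cap H$ amounts to a run of $M$ together with explanations of its local traces whose total label count lies in $W_j$. So the first components of these runs are exactly the runs cleared by $\Obs_j$.

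Compute $S=\Max(A',H)$. By Lemma \ref{lem:splice} applied to $M'$, every path with arcs in $S$ is followed by a copy in one of these runs. Also, every state incident to $S$ can be reached within $S$ from an entry of $S$. Hence $\Obs_j$ clears some $K$-critical run if and only if $S$ contains a walk that stays in $C\times X$, has at least $K$ genuine transitions, and ends at an exit of $S$.

Such a walk with at least $n^2$ genuine transitions contains a cycle with a genuine transition. Repeating the cycle then defeats every $K$. It remains to test $K=0,\dots,n^2$ by graph search. The last assertion follows from Theorem \ref{th:main} and Proposition \ref{prop:impl}.
\end{proof}

\section{Observers of minimum size for anonymous networks}
\label{sec:size}

In many applications the participants of an event cannot be identified. In this section we assume $X^0\cap C=\varnothing$, and only the word $o(\rho)\in E_o^*$ of observable events of a run $\rho$ is available. An \emph{anonymous critical observer} for $M^N$ is a deterministic FSM over $E_o$ with binary outputs. For every run $\rho$ of $M^N$, its output on $o(\rho)$ must be $1$ exactly when $\rho$ is critical. By adding idle copies, we may regard runs with fewer than $N$ copies as runs of $M^N$.

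Define a linear map $p:\Q^A\to\Q^{E_o}$ by counting, for each observable event, the transitions that carry one fixed label of it. We write $p(\rho)=p([\rho])=\#o(\rho)$. Let $E_+$ be the set of observable events that occur in noncritical runs, and put
\[
V=\Span\{p(\kappa):\kappa\text{ is a noncritical run}\}.
\]
The set $U$ of useful arcs is realizable. Every solution of the flow equations supported in $U$ is a difference of two vectors of $\Phi(U)$ with support $U$. By Lemma \ref{lem:flow}(ii), $V$ is therefore the image under $p$ of the space of these solutions. In particular, $V$ is computable in polynomial time.

Algorithm \ref{alg} selects the counters of the observer one at a time.

\begin{algorithm}
\caption{Design of an anonymous critical observer}
\label{alg}
\begin{algorithmic}[1]
\STATE $S_1:=\Max(A\setminus\{\text{transitions of events in }E_o\setminus E_+\})$; $j:=1$;
\WHILE{$S_j$ contains a critical exit}
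\STATE $T_j:=$ the union of the supports of all $f\in\Phi(S_j)$ with $p(f)\in V$;
\IF{$T_j=S_j$}
\STATE stop with failure;
\ENDIF
\STATE find an integer $\lambda_j\in V^\perp$ with $\lambda_j\cdot p(f)>0$ for all $f\in\Phi(S_j)\setminus\Phi(T_j)$;
\STATE $S_{j+1}:=\Max(T_j)$; $j:=j+1$;
\ENDWHILE
\STATE \textbf{output:} $d:=j-1$ and $\lambda_1,\dots,\lambda_d$.
\end{algorithmic}
\end{algorithm}

The vector $\lambda_j$ exists by Tucker's theorem \cite{Tucker}: for any subspace $H$ of $\Q^S$, there are nonnegative $f\in H$ and $y\in H^\perp$ such that $f+y$ is positive in every coordinate. Apply this to the solutions $f\in\Q^{S_j}$ of the flow equations with $p(f)\in V$. The resulting $y$ has support $S_j\setminus T_j$. As a linear form, $y$ is a combination of the flow equations plus a form $f\mapsto\lambda_j\cdot p(f)$ with $\lambda_j\in V^\perp$. Hence $\lambda_j\cdot p(f)=y\cdot f$ on $\Phi(S_j)$, as required. Such a pair $(y,\lambda_j)$ is found by linear programming and then scaled. The sets $S_j$ decrease strictly, so the algorithm runs in polynomial time.

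\begin{lemma}
\label{lem:pool}
There are a constant $c$ and words $\alpha_R$, $R\geq1$, with the following property. Let $\rho_0$ be a noncritical run and $\rho_1$ a critical run, each with at most $N$ copies. Let $u_0,u_1\in E_+^*$ satisfy
\[
\#u_0+p(\rho_1)=\#u_1+p(\rho_0),
\]
with all entries of this vector at most $R$. Then there is a word $v$ such that $\alpha_Ru_0v$ is produced by a noncritical run of $M^{N+cR}$, and $\alpha_Ru_1v$ by a critical one.
\end{lemma}

\begin{proof}
For each $e\in E_+$, fix a noncritical run with a marked step of event $e$. The \emph{pool} consists of $R$ replicas of each of these runs, and has $cR$ copies. Let $\alpha_R$ and $\omega_R$ be the words produced by the parts before and after the marks, in a fixed order. Between these two words, the pool can produce any word over $E_+$ in which each letter occurs $R$ times.

The vector in the statement is supported in $E_+$, since its right-hand expression is. Choose a word $r$ that brings its entries on $E_+$ up to $R$, and put
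\[
v=o(\rho_1)\,o(\rho_0)\,r\,\omega_R .
\]
In $\alpha_Ru_0v$, let $\rho_0$ produce the factor $o(\rho_0)$ and let the pool produce the rest. In $\alpha_Ru_1v$, let $\rho_1$ produce the factor $o(\rho_1)$ and let the pool produce the rest.
\end{proof}

\begin{theorem}
\label{th:size}
Assume $X^0\cap C=\varnothing$. If Algorithm \ref{alg} fails, then $M^N$ has no anonymous critical observer for any sufficiently large $N$. Otherwise:
\begin{enumerate}
\item[(i)] a run $\rho$ is noncritical if and only if $o(\rho)\in E_+^*$ and $\lambda_j\cdot p(\rho)=0$ for all $j\in[1;d]$;
\item[(ii)] the least number of states of an anonymous critical observer for $M^N$ is $\Theta(N^d)$, with constants depending on the template.
\end{enumerate}
\end{theorem}

\begin{proof}
Sums of noncritical runs are noncritical. So every vector of $V$ has a positive multiple of the form $p(\kappa^+)-p(\kappa^-)$ with $\kappa^+,\kappa^-$ noncritical.

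\emph{Failure.} If $T_j=S_j$, some $f\in\Phi(S_j)$ with $p(f)\in V$ has support $S_j$. By Lemma \ref{lem:flow}(ii) and replication, there is a critical run $\rho$ with $p(\rho)+p(\kappa^-)=p(\kappa^+)$. Apply Lemma \ref{lem:pool} with $u_0=u_1=\varepsilon$, with $\rho_0=\kappa^+$, and with $\rho_1$ a sum of $\rho$ and $\kappa^-$. It gives a critical and a noncritical run that produce the same word.

\emph{Proof of (i).} Noncritical runs pass the test because $\lambda_j\in V^\perp$. A run that passes the test is supported in $S_1$. If it is supported in $S_j$, then $\lambda_j\cdot p(\rho)=0$ places its support in $T_j$, and hence in $S_{j+1}$. Finally, $S_{d+1}$ contains no critical exit.

\emph{Upper bound.} The form $\lambda_j\cdot p$ vanishes on the solutions of the flow equations supported in $U$. On $\Q^U$ it is thus a linear combination of these equations. Evaluate it on the entries and transitions of a prefix of a noncritical run of $M^N$. The label count is balanced, and the defect at $x$ is the number of copies currently in $x$. Hence $|\lambda_j\cdot p|\leq c_0N$ on all such prefixes, for an integer constant $c_0$.

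The observer keeps the $d$ values $\lambda_j\cdot p$ in $[-c_0N;c_0N]$. On overflow, or on an event outside $E_+$, it enters an absorbing state with output $1$. Otherwise it outputs $0$ exactly when all counters are zero. It is correct by (i), and it has $(2c_0N+1)^d+1$ states.

\emph{Lower bound.} For $j=d,\dots,1$ we choose vectors $z_j$ and $f_j$, where $f_j$ is the count of a run with support $S_j$.

First take an integer $z_j\in\Phi(T_j)$ with support $T_j$ and $p(z_j)\in V$. Scale it so that $p(z_j)=p(\kappa_j^+)-p(\kappa_j^-)$ for noncritical runs $\kappa_j^\pm$, and so that $z_j\geq f_i$ for all $i>j$. The latter is possible because $S_i\subseteq T_j$. Then $z_j-f_i\in\Phi(S_j)$. By Lemma \ref{lem:flow}(iii), we can choose $f_j$ so that $f_j+\sum_{i>j}a_i(z_j-f_i)$ is the count of a run for all $a_i\in\mathbb N$.

Fix $R\geq1$. For each $a\in[0;R]^d$, choose $u_a\in E_+^*$ with $\#u_a=\sum_ia_ip(f_i)$. Let $a\neq a'$ first differ at position $j$, say with $a_j<a_j'$. Then
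\[
(a_j'-a_j)f_j+\sum_{i>j}\bigl(a_i'f_i+a_i(z_j-f_i)\bigr)
\]
is the count of a run $\rho$. This run is critical because its support contains $S_j$. With $s=\sum_{i>j}a_i$, we have $p(\rho)=\#u_{a'}-\#u_a+s\,p(z_j)$, that is,
\[
\#u_a+p(\rho)+s\,p(\kappa_j^-)=\#u_{a'}+s\,p(\kappa_j^+).
\]
Let $\rho_1$ be a sum of $\rho$ and $s$ replicas of $\kappa_j^-$. Let $\rho_0$ be a sum of $s$ replicas of $\kappa_j^+$. Their numbers of copies, and the entries of the displayed vector, are at most $c_1R$, for an integer $c_1$ independent of $a$, $a'$ and $R$.

Let $N\geq(1+c)c_1R$. By Lemma \ref{lem:pool}, the words $\alpha_{c_1R}u_a$ and $\alpha_{c_1R}u_{a'}$ have a common continuation on which an observer for $M^N$ must give different outputs. So the $(R+1)^d$ words $\alpha_{c_1R}u_a$ lead to distinct states. Taking $R=\lfloor N/((1+c)c_1)\rfloor$ gives $\Omega(N^d)$ states.
\end{proof}

The test in (i) ignores the order of events. It can therefore be split among any sensors that share out the observable events, each keeping its own partial sums. Every exponent $d$ occurs.

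\begin{example}
Take an initial state $0$ and critical states $x_j,y_j$ for $j\in[1;d]$. All events are private. There are observable transitions $0\xrightarrow{a_j}x_j\xrightarrow{b_j}0$, an unobservable transition from $x_j$ to $y_j$, and loops labeled $b_i$ at $y_j$ for all $i>j$. The space $V$ is spanned by the vectors $\#(a_jb_j)$.

In round $j$, the count of $a_j$ minus that of $b_j$ equals the number of exits at $x_j$ and $y_j$. So these exits are not in $T_j$. The exits at $x_i$ and $y_i$ with $i>j$ survive, because the loops at $y_j$ can compensate for them in the flow equations. Thus $S_{j+1}$ is obtained from $S_j$ by removing the exit at $x_j$ and the arcs incident to $y_j$. There are $d$ rounds, and the smallest observer has $\Theta(N^d)$ states.
\end{example}

\section{Labels shared by all copies}
\label{sec:lock}

We return to the observations of Section \ref{sec:model}. In \cite{Pola}, identical FSMs take their labels simultaneously. To include this mechanism, we let a template have additional \emph{lockstep labels}. A lockstep label is observable and appears in every local trace. It occurs when every copy takes a transition with that label.

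\begin{theorem}
\label{th:lock}
For templates with lockstep labels:
\begin{enumerate}
\item[(i)] uniform critical observability implies that the local traces determine whether a run is critical, so that a decentralized critical observer exists;
\item[(ii)] uniform critical observability is undecidable.
\end{enumerate}
\end{theorem}

\begin{proof}
Proof of (i). Suppose that a critical run $\rho$ and a noncritical run have the same local traces. They then have the same sequence $\ell_1\cdots\ell_k$ of lockstep labels.

Define a template without lockstep labels on $X\times[0;k]$, with initial states $X^0\times\{0\}$. Each layer has its own version of the ordinary labels, events and transitions, with the same observability. For each $i\in[1;k]$, a new private observable event leads from $(x,i-1)$ to $(x',i)$ whenever $(x,\ell_i,x')$ is a transition. The only noncritical states are the $(x,k)$ with $x\notin C$.

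The two runs lift to runs of this template with equal local traces, and the second lift is noncritical. So the lift of $\rho$ is cleared by $\Obs_0$. By Theorem \ref{th:conceal}, one of its extensions has the same observation as a noncritical run. In both, all copies end in layer $k$.

Sort the steps of these two runs stably: first the steps in layer $0$, then the crossings into layer $1$, then the steps in layer $1$, and so on. This preserves the order along every path, and the two observations remain equal. Merging each group of crossings into one lockstep step gives runs of the original template. One is critical and the other is not, contradicting uniform critical observability.

Proof of (ii). We reduce from the halting problem for deterministic two-counter machines started with zero counters \cite{Minsky}. The template has states $q,\bar q$ for each instruction $q$, a reserve state $r$, counter states $c_1,c_2$, and one critical state. The initial states are $r$ and the first instruction.

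If $q$ increments counter $i$, an unobservable handshake moves one copy from $q$ to $\bar q$ and another from $r$ to $c_i$. If $q$ tests and decrements counter $i$, the second copy moves from $c_i$ to $r$ instead. In both cases a lockstep label $\ell_q$ leads from $\bar q$ to the next instruction, and has loops at $r,c_1,c_2$. For the zero branch of a test, a lockstep label $\ell_q'$ leads from $q$ to the target of that branch, and has loops only at $r$ and $c_{3-i}$. A private unobservable event leads from the halting instruction to the critical state.

If all copies start in $r$, the run is never critical. Suppose that $m\geq1$ copies start at the first instruction. The label $\ell_q$ requires each of them to have made exactly one handshake since the last lockstep step. The label $\ell_q'$ requires that none has and that $c_i$ is empty. By induction, after each lockstep step these $m$ copies are at the current instruction of the machine, and $c_i$ holds $m$ times the value of counter $i$.

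A critical run therefore exists only if the machine halts. If it halts, then one such copy and enough reserve copies reach the halting instruction. An unobservable step then turns a noncritical run into a critical one. So the template is uniformly critically observable exactly when the machine does not halt.
\end{proof}

\section{An application to a biological network}
\label{sec:bio}

We illustrate the results on a schematic model of sugar transport, suggested by the galactose example of \cite{Pola}. There are arbitrarily many binding proteins, with states $P_0,P_1$, and membrane transporters, with states $Q_0,Q_1$:
\[
P_0\xrightarrow{\mathsf{load}}P_1\xrightarrow{\mathsf{give}}P_0,
\qquad
Q_0\xrightarrow{\mathsf{take}}Q_1\xrightarrow{\mathsf{release}}Q_0 .
\]
The events $\{\mathsf{load}\}$ and $\{\mathsf{release}\}$ are observable. The hand-over $\{\mathsf{give},\mathsf{take}\}$ is not. The states $P_0,Q_0$ are initial. We ask whether any sugar is in transit, so $P_1$ and $Q_1$ are critical.

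All transitions are useful, and a nonempty word has at most one explanation. Hence $W_0=B$, and $L_0$ can be taken to be the number of $\mathsf{give}$ minus the number of $\mathsf{take}$. The local observer reports $k$ on $\mathsf{load}^k$ and $-k$ on $\mathsf{release}^k$. It never raises an alarm in a run. The reports add up to the number of loaded proteins, so $\Obs_0$ is a critical observer.

The label count of the cycle $\mathsf{load}\,\mathsf{give}$ is not in $W_0$. So $W_1=\Q^\Sigma$, and $\Obs_1$ clears every run. By Theorem \ref{th:main}(b), no finite-state local observer works for all $N$, whatever the coordinator.

Suppose instead that each protein works only once, so that $\mathsf{give}$ and $\mathsf{release}$ lead to new terminal noncritical states. There are no cycles, so $W_1=W_0$, and $\Obs_1$ is a critical observer. However, $\Obs_2$ clears the critical run consisting of one $\mathsf{load}$. Thus no disjunctive critical observer exists.

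If individual proteins cannot be identified, Algorithm \ref{alg} returns $d=1$ for the original model. The counter is the number of loads minus the number of releases, and the smallest observer has $\Theta(N)$ states.

\section{Discussion}
\label{sec:disc}

For replicated rendez-vous networks, observability at every size forces a decentralized solution with a fixed linear form, which can be found in polynomial time. We compare this with three lines of work.

\emph{Critical observability and decentralized observation.} The closest work is \cite{Pola}. We take from it the definition of a critical network state and the architecture of local observers with a static coordinator. Masopust \cite{Masopust} noted that its factorization of observers fails under partial observation. He also proved that critical observability is PSPACE-complete for a given network with a given set of critical global states. Tripakis \cite{Tripakis} proved that it is undecidable whether local traces determine membership in a regular specification. Yin \cite{Yin} proved undecidability for binary local outputs and an XOR coordinator. These lower bounds concern one fixed system, so they do not conflict with our results. Requiring observability for every $N$ is a stronger condition, and Theorem \ref{th:main} identifies the structure it forces. Verification and control of systems with similar modules are studied in \cite{Rohloff}.

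\emph{Parameterized verification.} The rendez-vous model goes back to German and Sistla \cite{GermanSistla}, and supplying partners from additional copies is a standard device in that area. Polynomial-time reachability analysis of leaderless networks is due to Balasubramanian, Esparza and Raskin \cite{BER}, building on Fraca and Haddad \cite{FracaHaddad}. Section \ref{sec:verif} combines their method with a product in the style of the verifier of \cite{YooLafortune}. The proof of Theorem \ref{th:lock}(ii) is a standard counter simulation. Extracting an integer exponent from successive linear programs parallels the analysis of termination times of vector addition systems in \cite{Brazdil}. What is new here concerns observers: their completeness (Theorems \ref{th:conceal}, \ref{th:main} and \ref{th:lock}(i)), the resulting decision procedures for decentralized architectures, and their minimum size (Theorem \ref{th:size}).

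\emph{Linear monitors.} Faults in Petri nets have long been detected by checking token conservation \cite{Prock}, algebraic redundancy \cite{WuHadjicostis}, or inequalities on event counts \cite{AlAjeli}. The adder of $\Obs_0$ belongs to this tradition. Theorem \ref{th:main}(a) adds a converse. For replicated networks, local alarms and linear checks solve every instance that any observer solves for all $N$, with no structural assumption on the unobservable transitions.

Our proofs need runs to be closed under sums and copies to be interchangeable. They do not cover a unique controller, a fixed wiring of the components, or criticality conditions such as ``at least two copies are in $C$''. We also leave open the characterization of the templates that have finite-state local observers for each $N$ separately, with sizes that grow with $N$.

\begin{thebibliography}{99}

\bibitem{AlAjeli} A. Al-Ajeli and D. Parker. Fault diagnosis in labelled Petri nets: a Fourier--Motzkin based approach. \emph{Automatica}, 132:109831, 2021.

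\bibitem{BER} A. R. Balasubramanian, J. Esparza, and M. Raskin. Finding cut-offs in leaderless rendez-vous protocols is easy. In \emph{FoSSaCS}, 2021. Extended version: arXiv:2010.09471.

\bibitem{Brazdil} T. Br\'azdil, K. Chatterjee, A. Ku\v{c}era, P. Novotn\'y, D. Velan, and F. Zuleger. Efficient algorithms for asymptotic bounds on termination time in VASS. In \emph{LICS}, 2018.

\bibitem{DeSantis06} E. De Santis, M. D. Di Benedetto, S. Di Gennaro, A. D'Innocenzo, and G. Pola. Critical observability of a class of hybrid systems and application to air traffic management. In \emph{Stochastic Hybrid Systems: Theory and Safety Critical Applications}, pages 141--170. Springer, 2006.

\bibitem{FracaHaddad} E. Fraca and S. Haddad. Complexity analysis of continuous Petri nets. \emph{Fundamenta Informaticae}, 137(1):1--28, 2015.

\bibitem{GermanSistla} S. M. German and A. P. Sistla. Reasoning about systems with many processes. \emph{Journal of the ACM}, 39(3):675--735, 1992.

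\bibitem{Masopust} T. Masopust. Critical observability for automata and Petri nets. \emph{IEEE Transactions on Automatic Control}, 65(1), 2020. arXiv:1808.00261.

\bibitem{Minsky} M. L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{Pola} G. Pola, D. Pezzuti, E. De Santis, and M. D. Di Benedetto. Decentralized critical observers of networks of finite state machines and model reduction. arXiv:1412.1784, 2014.

\bibitem{Prock} J. Prock. A new technique for fault detection using Petri nets. \emph{Automatica}, 27(2):239--245, 1991.

\bibitem{QiuKumar} W. Qiu and R. Kumar. Decentralized failure diagnosis of discrete event systems. \emph{IEEE Transactions on Systems, Man, and Cybernetics, Part A}, 36(2):384--395, 2006.

\bibitem{Rohloff} K. Rohloff and S. Lafortune. The verification and control of interacting similar discrete-event systems. \emph{SIAM Journal on Control and Optimization}, 45(2):634--667, 2006.

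\bibitem{Sampath} M. Sampath, R. Sengupta, S. Lafortune, K. Sinnamohideen, and D. Teneketzis. Diagnosability of discrete-event systems. \emph{IEEE Transactions on Automatic Control}, 40(9):1555--1575, 1995.

\bibitem{Tripakis} S. Tripakis. Undecidable problems of decentralized observation and control on regular languages. \emph{Information Processing Letters}, 90(1):21--28, 2004.

\bibitem{Tucker} A. W. Tucker. Dual systems of homogeneous linear relations. In \emph{Linear Inequalities and Related Systems}, pages 3--18. Princeton University Press, 1956.

\bibitem{WuHadjicostis} Y. Wu and C. N. Hadjicostis. Algebraic approaches for fault identification in discrete-event systems. \emph{IEEE Transactions on Automatic Control}, 50(12), 2005.

\bibitem{Yin} X. Yin. Decentralized decision-making for finite-state systems over finite alphabets is undecidable. arXiv:2606.18126, 2026.

\bibitem{YooLafortune} T.-S. Yoo and S. Lafortune. Polynomial-time verification of diagnosability of partially observed discrete-event systems. \emph{IEEE Transactions on Automatic Control}, 47(9):1491--1495, 2002.

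\end{thebibliography}

\end{document}
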